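\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\mathrm d}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\wmin}{w_{\mathrm{min}}}
\newcommand{\rmin}{r_{\mathrm{min}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\numberwithin{equation}{section}

\title{Sharp Mode-Count Exponents of Simulated Tempering for Mixture Targets
by Capacity Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether heating a mixture makes it easier for simulated tempering to
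sample, and show that it can make it polynomially harder. For mixtures of $K$
translates of a smooth, strongly log-concave density with weights at least
$K^{-a}$, we determine the worst-case exponent of $K$ in the cost of an
effective sample at inverse temperature $b$. It equals
$\max\{1,(1-b)(1+\min\{1,ab\})\}$. With equally weighted temperature levels,
the relaxation time therefore has exponent $(a+1)^2/(4a)$ for $1\le a\le 3$ and
$2-2/a$ for $a\ge 3$, compared with the known upper bound $2a$. The upper bound
rests on a dimension-free log-Sobolev inequality for powers of location
mixtures. The lower bound uses log-concave densities whose translates separate
when heated. We also show that the mixture itself can be sampled with a number
of evaluations nearly linear in $K$, for arbitrary weights and an unknown
component shape, by allowing the normalizing constants to be underestimated.
\end{abstract}

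\section{Introduction}\label{sec:intro}

Mixtures of log-concave densities are among the few multimodal targets for
which sampling in high dimension is provably tractable. The standard model is
\begin{equation}\label{eq:target}
 \pi^*(x)\propto e^{-U(x)},\qquad
 U(x)=-\log\sum_{j=1}^K w_j e^{-f(x-\mu_j)},\qquad x\in\bbR^d,
\end{equation}
where $f$ is $L$-smooth and $m$-strongly convex, $K\geq 2$, and the positive
weights $w_j$ sum to one. Simulated tempering~\citep{marinari} samples from
$\pi^*$ by moving through the densities $\pi_\beta\propto e^{-\beta U}$ along a
ladder $\beta_1<\dots<\beta_T=1$. Write $\kappa=L/m$, $D=\max_j\|\mu_j\|$ and
$\wmin=\min_j w_j$. With random-walk Metropolis (RWM) updates and probability
$1/T$ on each level, Zhou~\citep[Cor.~4.3, Rem.~4.4]{zhou} bounds the
relaxation time by $O(\wmin^{-2}\kappa^3d^2\log^2(LD))$.

The factor $\wmin^{-2}$ enters because $\pi_\beta$ is not a mixture of the
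tempered components and has to be compared with one. The comparison is exact at
$\beta=1$, so the whole loss is incurred at the hotter levels, which are meant
to be the easy ones. This suggests a question. Is the loss only a feature of
the proof, or can a tempered mixture be harder to sample than the mixture
itself?

\subsection{Main Results}

It can be harder, and we find by how much. Suppose $\wmin\ge K^{-a}$, where
$a\ge1$, and define
\begin{gather}
 \gamma(a,b)=\max\bigl\{1,\ (1-b)(1+\min\{1,ab\})\bigr\},\label{eq:gamma}\\
 \gamma(a)=\max_{0<b\le1}\gamma(a,b)=
 \begin{cases}(a+1)^2/(4a), & 1\le a\le3,\\ 2-2/a, & a\ge3.\end{cases}
\end{gather}

First, Theorem~\ref{th:upper} shows that an effective sample from the level
with inverse temperature $b$ costs at most $K^{\gamma(a,b)}$ iterations, and
that the relaxation time is at most $K^{\gamma(a)}$, both up to a factor
\[
 O\bigl(\kappa^{3/2}d\,(d+\log K)\log^2(2+\kappa LD^2)\bigr).
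\]
In particular, $\wmin^{-2}$ can be replaced by $\min\{\wmin^{-1},K^2\}$, which
is bounded uniformly in the weights.

Second, Theorem~\ref{th:lower} shows that $\gamma(a,b)$ is optimal for every
pair $(a,b)$, whatever the ladder, level weights and step sizes. The examples
have $d=\Theta(\log K)$ and a condition number that does not grow with $K$.
With unrestricted weights, the exponent at inverse temperature $b$ is thus
$\max\{1,2-2b\}$. The square root of a mixture has the same exponent as the
mixture, and every higher root has a larger one.
Table~\ref{tab} lists some values of $\gamma(a)$.

Third, Theorem~\ref{th:linear} shows that the superlinear cost can be avoided
when only $\pi^*$ is of interest. A doubling rule for the level weights gives a
sampler whose number of evaluations of $U$ is nearly linear in $K$. It needs no
knowledge of the weights, of the centers beyond $D$, or of $f$ beyond $L$ and
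$m$.

\begin{table}[h]
\centering\small
\caption{Exponent of $K$ in the relaxation time with equally weighted levels.}
\label{tab}
\begin{tabular}{lcccc}\hline
 Lower bound on $\wmin$ & $K^{-1}$ & $K^{-2}$ & $K^{-3}$ & none\\ \hline
 Upper bound of \citep{zhou} & $2$ & $4$ & $6$ & $\infty$\\
 Exact worst case & $1$ & $9/8$ & $4/3$ & $2$\\ \hline
\end{tabular}
\end{table}

To our knowledge, no superlinear lower bound in $K$ was known for this model.
The analyses of Ge, Lee and Risteski~\citep{ge}, Garg, Balasubramanian and
Zhou~\citep{garg} and Zhou~\citep{zhou} all use the comparison above and depend
polynomially on $\wmin^{-1}$. Qin~\citep{qin} gives further decomposition
bounds for mixture targets. Other recent spectral gap bounds for tempering
concern the low-temperature limit~\citep{son} or are expressed through the
partition function~\citep{rudzis}. Woodard, Schmidler and
Huber~\citep{woodard1,woodard2} identified the loss of a mode's mass under
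heating as an obstruction to rapid mixing, and our lower bound is of this kind.
The known mixture examples use components of different
scales~\citep{woodard2,tawn}. Here all components have the same shape, and mass
is lost because their overlaps change with the temperature.

\subsection{Proof Overview}

An informal count explains~\eqref{eq:gamma} when $ab\le1$. Place about $K$
heavy components in one cluster, and $k=K^{ab}$ components of weight $K^{-a}$
in a distant cluster. Suppose that at inverse temperature $b$ the heavy
components nearly coincide and the light ones are disjoint. Both clusters then
have tempered mass of order one. If a slight heating makes the heavy components
disjoint and the light ones coincide, the masses become $K^{1-b}$ and
$(kK^{-a})^b$, with ratio $K^{(1-b)(1+ab)}$. Gaussian components cannot behave
in this way. We obtain log-concave components that do from a tetrahedron, whose
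cross-sections are thin in one direction near one edge and thin in the other
direction near the opposite edge.

For the upper bound, we must exclude anything worse, including traps of
$\pi_\beta$ that belong to no single component. Theorem~\ref{th:lsi} implies
that a set with much less mass than the lightest component is never a trap.
Consequently, a group of components of comparable weight can carry the mass of
one component up the ladder, however its members overlap. Given a set whose
capacity is to be bounded, we divide the components into groups that each put
at most about this much mass on the set. H\"older's inequality then adds up the
capacities of the groups and produces~\eqref{eq:gamma}. Unlike a state
decomposition, this grouping depends on the set.

Several tools are borrowed. The proof of Theorem~\ref{th:lsi} adapts the
transport argument of Cordero-Erausquin~\citep{cordero}, keeping the
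dimensional term as in~\citep{bolley}. The divergence bound that replaces
log-concavity in it is an infinitesimal analogue of Rehder's theorem on unions
of translates~\citep{rehder}. The functional in Section~\ref{sec:psi} is a
higher-moment risk measure~\citep{krokhmal}. Gradient inequalities are passed
to RWM by smoothing the test function, an approach developed by Andrieu and
Power~\citep{ap}, and capacities are converted to variances by
truncation~\citep{bcls}. The tetrahedron was suggested by known failures of
monotonicity for volume ratios of Minkowski sums~\citep{fgm}.

\subsection{Structure of the Paper}

Section~\ref{sec:general} proves the functional inequalities, and
Section~\ref{sec:setup} defines the chain. Section~\ref{sec:upper} contains the
upper bounds and the nearly linear sampler. Section~\ref{sec:lower} constructs
the matching examples, and Section~\ref{sec:disc} lists what remains open. Two
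lemmas on RWM are proved in the appendix.

\section{General Results for Powers of Location Mixtures}\label{sec:general}

\subsection{Notation}

We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$, and
$[n]=\{1,\dots,n\}$. A density is identified with its measure, so that
$\rho(g)=\int g\rho\,\dd x$. A differentiable $V$ is $L$-smooth if
$V(y)\le V(x)+\nabla V(x)^\top(y-x)+L\|y-x\|^2/2$ for all $x,y$. We work
throughout under the hypothesis of~\citep{zhou}.

\begin{assumption}\label{ass:f}
The potential $f$ is twice differentiable, satisfies
$mI_d\preceq\nabla^2f\preceq LI_d$ with $m>0$, and has $\min f=f(0)=0$.
\end{assumption}

Let $C_\beta=\int e^{-\beta f}$ and $\phi_\beta=e^{-\beta f}/C_\beta$. We have
$f(x)\le x^\top\nabla f(x)$ and $\|\nabla f\|^2\le2Lf$. Integration by parts
and the Poincar\'e inequality for $\phi_\beta$, whose constant is at most
$1/(\beta m)$, therefore give
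\begin{equation}\label{eq:C}
 -\partial_\beta\log C_\beta=\phi_\beta(f)\le\frac d\beta,\qquad
 \partial_\beta^2\log C_\beta=\Var_{\phi_\beta}(f)\le\frac{2\kappa d}{\beta^2}.
\end{equation}

In this section, fix a nonempty finite family of centers $\mu_j$ and
coefficients $c_j\ge1$. For $\beta\in(0,1]$, set
\begin{equation}\label{eq:rho}
 V(x)=-\log\sum_jc_je^{-f(x-\mu_j)},\qquad
 \rho_\beta=\frac{e^{-\beta V}}{C_\beta},\qquad
 \|g\|_\beta^2=\rho_\beta(g^2).
\end{equation}
The measure $\rho_\beta$ is not normalized, and its total mass is at least one.
Let $y_j=x-\mu_j$ and $p_j(x)=c_je^{V(x)-f(y_j)}$, so that $\sum_jp_j=1$ and
$\nabla V=\sum_jp_j\nabla f(y_j)$. Define
\[
 \bar y=\sum_jp_jy_j,\qquad \bar f=\sum_jp_jf(y_j),\qquad
 \xi=\sum_jp_j\nabla f(y_j)^\top y_j-\nabla V^\top\bar y .
\]
Since $f(y_j)=V+\log(c_j/p_j)$, the condition $c_j\ge1$ and Jensen's inequality
yield
\begin{equation}\label{eq:fbar}
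 V\le\bar f\le V+\log\sum_jc_j,\qquad \|\nabla V\|^2\le2L\bar f .
\end{equation}
Since $\nabla p_j=-p_j(\nabla f(y_j)-\nabla V)$ and $\nabla f$ is monotone,
\begin{equation}\label{eq:div}
 \operatorname{div}\bar y=d-\xi,\qquad
 \xi=\frac12\sum_{j,k}p_jp_k\bigl(\nabla f(y_j)-\nabla f(y_k)\bigr)^\top
 (y_j-y_k)\ge0 .
\end{equation}
The sign of $\xi$ is where we use that the components are translates of one
density.

\subsection{A Log-Sobolev Inequality}

\begin{theorem}\label{th:lsi}
Let $\beta\in(0,1]$, and let $g$ be bounded and locally Lipschitz with
$\|g\|_\beta=1$. Put
\[
 S=\rho_\beta(g^2\log g^2),\qquad
 X=\beta\,\partial_\beta\|g\|_\beta^2
  =\beta\bigl[\phi_\beta(f)-\rho_\beta(g^2V)\bigr].
\]
Then
\begin{equation}\label{eq:lsi}
 d\bigl(e^{(S+X)/d}-1\bigr)\le X+\frac{2}{\beta m}\|\nabla g\|_\beta^2 .
\end{equation}
In particular, $S\le2\|\nabla g\|_\beta^2/(\beta m)$. Moreover, if $S\ge0$, then
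\begin{equation}\label{eq:speed}
 X\le2\sqrt{d/(\beta m)}\,\|\nabla g\|_\beta .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\|\nabla g\|_\beta<\infty$. Multiplying by cutoffs and using
dominated convergence, we may also assume that $g$ has compact support. Then
$\nu=g^2\rho_\beta$ is a compactly supported Lipschitz probability density. Let
$\phi^R$ be $\phi_\beta$ conditioned on the ball of radius $R$, and let $H$
denote differential entropy.

By Brenier's theorem~\citep{brenier}, there is a convex Lipschitz function
$\varphi$ on $\bbR^d$ whose gradient maps $\nu$ to $\phi^R$. By McCann's change
of variables formula~\citep{mccann}, the identity
$\nu=\phi^R(\nabla\varphi)\det\nabla^2\varphi$ holds $\nu$-a.e., where
$\nabla^2\varphi$ is the Alexandrov Hessian. Hence
$H(\phi^R)-H(\nu)=\nu(\log\det\nabla^2\varphi)$. The AM--GM and Jensen
inequalities give
\[
 d\,e^{[H(\phi^R)-H(\nu)]/d}\le\nu(\operatorname{tr}\nabla^2\varphi)
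 \le-\int\nabla\varphi^\top\nabla\nu ,
\]
where the last step holds because the Alexandrov Laplacian of a convex function
is dominated by its distributional Laplacian. Put $z=\nabla\varphi-\bar y$.
By~\eqref{eq:div} and
$\nabla\nu=(2g\nabla g-\beta g^2\nabla V)\rho_\beta$, the right-hand side
equals
\begin{equation}\label{eq:ibp}
 d-\nu(\xi)+\beta\,\nu(\nabla V^\top z)-2\rho_\beta(g\,\nabla g^\top z).
\end{equation}
Apply strong convexity between $y_j$ and $\nabla\varphi$, and average with
weights $p_j$. This gives
\[
 f(\nabla\varphi)\ge\bar f+\nabla V^\top z-\xi+\frac m2\|z\|^2 .
\]
With $s^2=\nu(\|z\|^2)$ and $\bar f\ge V$, expression~\eqref{eq:ibp} is
therefore at most
\[
 d-(1-\beta)\nu(\xi)+\beta\bigl[\phi^R(f)-\nu(V)\bigr]
 -\frac{\beta m}2s^2+2s\|\nabla g\|_\beta .
\]
The second term is nonpositive, and the last two sum to at most
$2\|\nabla g\|_\beta^2/(\beta m)$. Letting $R\to\infty$ and noting that
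$H(\phi_\beta)-H(\nu)=S+X$, we obtain~\eqref{eq:lsi}. The other two claims
follow from $e^t\ge1+t$ and from $e^t\ge1+t+t^2/2$ for $t\ge0$.
\end{proof}

\begin{remark}
Take $c_j=w_j/\wmin$. Then $\rho_\beta$ is a multiple of $\pi_\beta$ with mass
at most $\sum_jc_j^\beta\le\wmin^{-1}$, so for every $\beta\in(0,1]$,
\[
 \mathrm{Ent}_{\pi_\beta}(g^2)\le\frac2{\beta m}\pi_\beta(\|\nabla g\|^2)
 +\log(\wmin^{-1})\,\pi_\beta(g^2).
\]
The gradient term has the constant of a single tempered component, and nothing
depends on $d$, $L$ or $D$. A comparison with the mixture of tempered
components would multiply that constant by a power of $K$.
\end{remark}

\subsection{Tracking a Test Function Across Temperatures}\label{sec:psi}

For bounded measurable $g$, define
\[
 \Psi_\beta(g)=\inf_{t\in\bbR}\bigl\{t+2\|(g-t)_+\|_\beta\bigr\}.
\]
Roughly, $\Psi_\beta(g)$ is the value that $g$ exceeds on a set with the mass
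of one component.

\begin{lemma}\label{lm:psi}
Let $g,g'$ be bounded and measurable.
\begin{enumerate}
\item[(i)] $\Psi_\beta(g)\le2\|g\|_\beta$ and
 $|\Psi_\beta(g)-\Psi_\beta(g')|\le2\|g-g'\|_\beta$.
\item[(ii)] If $g\ge0$, then
 $\Psi_\beta(g)\ge\min\{1,\rho_\beta(g\ge1)\}^{1/2}$.
\item[(iii)] If $g$ is locally Lipschitz and $0<\beta'<\beta''\le1$, then
\[
 \Psi_{\beta''}(g)\le\Psi_{\beta'}(g)+2\,\frac{\beta''-\beta'}{\beta'}
 \sqrt{\frac d{\beta'm}}\ \sup_{\beta'\le\beta\le\beta''}\|\nabla g\|_\beta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by taking $t=0$ and from the triangle inequality. For (ii),
let $M=\rho_\beta(g\ge1)$. The expression being minimized is at least $1$ for
$t\ge1$ and at least $t+(1-t)\sqrt M$ for $t\in[0,1]$. For $t<0$ we have
$\|g-t\|_\beta\ge\max\{\sqrt M,|t|\}$, so the expression is at least $\sqrt M$.

For (iii), note that the infimum is attained in $|t|\le3\sup|g|$ because
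$\rho_\beta$ has mass at least one. Thus $\beta\mapsto\Psi_\beta(g)$ is
continuous. Fix $\beta$ and a minimizer $t$, and put $G=(g-t)_+$. Keeping $t$
fixed shows that the upper right derivative of $\Psi_\beta(g)$ is at most
$2\partial_\beta\|G\|_\beta$, which is zero if $G=0$. Otherwise, the
first-order condition in $t$ reads $\rho_\beta(G)=\|G\|_\beta/2$. For
$G_0=G/\|G\|_\beta$, Jensen's inequality under $G_0^2\rho_\beta$ then gives
\[
 \rho_\beta(G_0^2\log G_0^2)\ge-2\log\rho_\beta(G_0)=\log4 .
\]
So~\eqref{eq:speed} applies to $G_0$ and yields
$2\partial_\beta\|G\|_\beta\le
2\beta^{-1}\sqrt{d/(\beta m)}\,\|\nabla g\|_\beta$. A uniform bound on the
upper right derivative of a continuous function bounds its increments, which
proves (iii).
\end{proof}

\section{Setup for the Simulated Tempering Analysis}\label{sec:setup}

\subsection{Target Distribution and Transition Kernel}

Let $Z_\beta=\int e^{-\beta U}$, $\pi_\beta=e^{-\beta U}/Z_\beta$ and
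$\pi_i^*=\pi_{\beta_i}$. Concavity and subadditivity of $t\mapsto t^\beta$ give
\begin{equation}\label{eq:N}
 1\le N_\beta:=Z_\beta/C_\beta\le\sum_jw_j^\beta\le K^{1-\beta}.
\end{equation}
Given positive level weights $r_i$ that sum to one, with minimum $\rmin$, let
$P^*$ be the Metropolis--Hastings kernel on $[T]\times\bbR^d$ with stationary
density $r_i\pi_i^*(x)$ and the following proposal. With probability $1/4$ each
it proposes $(i\pm1,x)$, and moves off the ladder are rejected. With
probability $1/2$ it proposes $(i,y)$, where $y$ is drawn from
\[
 Q_i(x,\cdot)=N\bigl(x,\ 2(\beta_iLd)^{-1}I_d\bigr).
\]
We denote the density of $Q_i$ by $q_i$. This is the RWM chain of~\citep{zhou}
with the move probabilities fixed for simplicity. For the upper bounds we
assume
\begin{equation}\label{eq:ladder}
 \beta_1\le\frac1{\kappa LD^2},\qquad
 \frac{\beta_{i+1}}{\beta_i}\le1+\delta\ \text{ for } i<T,\qquad
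 \delta\le\frac1{\sqrt{\kappa d}} .
\end{equation}
The spacing of~\citep{zhou} is allowed, and the bound on $\beta_1$ differs from
the one there by a factor of order $\kappa$.

\subsection{Dirichlet Forms and the Cost of a Level}

For a function $g$ on $[T]\times\bbR^d$, write $g_i=g(i,\cdot)$. For any family
$\rho=(\rho_{\beta_i})_{i\in[T]}$ of nonnegative integrable functions, define
$\cD_\rho(g)=\sum_{i\le T}E_i^2+\sum_{i<T}J_i^2$, where
\begin{align*}
 E_i^2&=\iint[g_i(x)-g_i(y)]^2\min\{\rho_{\beta_i}(x),\rho_{\beta_i}(y)\}\,
 q_i(x,y)\,\dd x\,\dd y,\\
 J_i^2&=\int(g_{i+1}-g_i)^2\min\{\rho_{\beta_i},\rho_{\beta_{i+1}}\}\,\dd x .
\end{align*}
The map $\rho\mapsto\cD_\rho(g)$ is increasing, positively homogeneous and
superadditive, since the minimum has these properties. The Dirichlet form of
$P^*$ is $\frac14\cD_\rho$ for the family $(r_i\pi_i^*)$. Hence, writing $\pi$
for the family $(\pi_i^*)$,
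\begin{equation}\label{eq:dirichlet}
 \cE_{P^*}(g)\ge\frac{\rmin}4\,\cD_\pi(g).
\end{equation}

Let $\lambda(P^*)$ be the spectral gap. We define the \emph{cost of level $n$}
by
\[
 t_n=\sup_g\frac{\Var_{\pi_n^*}(g_n)}{\cE_{P^*}(g)} .
\]
If the visits to level $n$ are used to estimate the $\pi_n^*$-mean of a
function of unit variance, the worst-case asymptotic variance is $2t_n-1/r_n$,
by the usual variational formula for reversible chains. So $t_n$ measures the
number of iterations per effective sample from $\pi_n^*$. By the law of total
variance,
\begin{equation}\label{eq:tn}
 \lambda(P^*)^{-1}\ge r_nt_n .
\end{equation}

\subsection{Two Properties of the RWM Updates}

The following lemmas are proved in Appendix~\ref{sec:app}. They use two facts
from~\citep[Lem.~D.5]{zhou}: the potential of a location mixture of $e^{-f}$ is
$L$-smooth, and $\|\nabla U-\nabla f\|\le LD$.

\begin{lemma}\label{lm:smooth}
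Suppose $\rho_{\beta_i}\propto e^{-\beta_iV}$, where $V$ is $L$-smooth. For
every bounded measurable $g_i$ there is a bounded Lipschitz function $\hat g_i$
such that
\[
 \rho_{\beta_i}\bigl((\hat g_i-g_i)^2\bigr)\lesssim E_i^2,\qquad
 \rho_{\beta_i}(\|\nabla\hat g_i\|^2)\lesssim\beta_iLd\,E_i^2 .
\]
\end{lemma}

\begin{lemma}\label{lm:top}
Under~\eqref{eq:ladder}, RWM with target $\pi_1^*$ and proposal $Q_1$ has
spectral gap $\gtrsim1/(\kappa d)$. In particular,
$\Var_{\pi_1^*}(g_1)\lesssim\kappa d\,\cD_\pi(g)$. Moreover, the density of
$N(0,(2\beta_1L)^{-1}I_d)$ is at most $e^2(4\kappa)^{d/2}\pi_1^*$.
\end{lemma}

\section{Upper Bounds for Simulated Tempering}\label{sec:upper}

\subsection{Main Result and Proof Outline}

\begin{theorem}\label{th:upper}
Suppose Assumption~\ref{ass:f} and~\eqref{eq:ladder} hold and
$\wmin\ge K^{-a}$. Let
\[
 \Lambda=\kappa d+T\bigl(\kappa d^2\delta^2+\log(2K)\bigr).
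\]
For every $n\in[T]$ and every bounded measurable $g$,
\begin{equation}\label{eq:hardy}
 \pi_n^*\bigl([g_n-\pi_1^*(g_1)]^2\bigr)\lesssim
 K^{\gamma(a,\beta_n)}\Lambda\,\cD_\pi(g).
\end{equation}
Consequently,
\[
 t_n\lesssim\frac{\Lambda}{\rmin}K^{\gamma(a,\beta_n)},\qquad
 \lambda(P^*)^{-1}\lesssim\frac\Lambda{\rmin}K^{\gamma(a)} .
\]
\end{theorem}

\begin{proof}
Fix $n$. For a family $\rho$, define
\begin{equation}\label{eq:Q}
 \cQ_\rho(g)=\rho_{\beta_1}(g_1^2)
 +\Lambda\Bigl(\sum_{i\le n}E_i^2+\sum_{i<n}J_i^2\Bigr).
\end{equation}
Lemma~\ref{lm:weak} below shows that every bounded $g\ge0$ satisfies
\begin{equation}\label{eq:weak}
 \pi_n^*(g_n\ge1)\lesssim K^{\gamma(a,\beta_n)}\cQ_\pi(g).
\end{equation}
For general bounded $g$ and $k\in\mathbb Z$, let
$g^{(k)}=\min\{(|g|-2^k)_+,2^k\}$. These are nonnegative nondecreasing
functions of $|g|$ that sum to $|g|$, so
$\sum_k\cQ_\pi(g^{(k)})\le\cQ_\pi(g)$. Applying~\eqref{eq:weak} to
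$2^{-k}g^{(k)}$, we get
\[
 \pi_n^*(g_n^2)\le\sum_k4^{k+2}\,\pi_n^*(|g_n|\ge2^{k+1})
 \lesssim K^{\gamma(a,\beta_n)}\cQ_\pi(g).
\]
Replacing $g$ by $g-\pi_1^*(g_1)$ and using Lemma~\ref{lm:top}
proves~\eqref{eq:hardy}. The left-hand side of~\eqref{eq:hardy} dominates
$\Var_{\pi_n^*}(g_n)$, and its average with weights $r_n$ dominates the
stationary variance of $g$. The last two claims now follow
from~\eqref{eq:dirichlet} and the density of bounded functions in $L^2$.
\end{proof}

\begin{remark}\label{rmk:order}
Take $r_i=1/T$ and the shortest geometric ladder with $T\geq2$ and ratio
$1+(\kappa d)^{-1/2}$ that satisfies~\eqref{eq:ladder}. Then
$T\lesssim\sqrt{\kappa d}\,\log(2+\kappa LD^2)$, and so
\[
 \Lambda/\rmin\lesssim\kappa^{3/2}d\,(d+\log K)\log^2(2+\kappa LD^2).
\]
Since $\gamma(a)\le\min\{a,2\}$, the choice $a=\log_K\wmin^{-1}$ gives
$K^{\gamma(a)}\le\min\{\wmin^{-1},K^2\}$.
\end{remark}

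\subsection{Capacity of One Group of Components}

In this subsection and the next, $n$ is fixed and $b=\beta_n$.

\begin{lemma}\label{lm:block}
Let $\rho$ be given by~\eqref{eq:rho}, with $c_j\ge1$ and
$(\sum_jc_j)^b\le2K$. Then every bounded $g\ge0$ satisfies
\[
 \min\{1,\rho_b(g_n\ge1)\}\lesssim\cQ_\rho(g).
\]
\end{lemma}

\begin{proof}
Let $\hat g_i$ be given by Lemma~\ref{lm:smooth}. Fix $i<n$, and abbreviate
$\rho_-=\rho_{\beta_i}$ and $\rho_+=\rho_{\beta_{i+1}}$. We join $\hat g_i$ and
$\hat g_{i+1}$ into one function by setting
\[
 \chi=\min\{1,(\log(\rho_+/\rho_-))_+\},\qquad
 \bar g=(1-\chi)\hat g_i+\chi\hat g_{i+1}.
\]
Let $\hat J^2=\int(\hat g_{i+1}-\hat g_i)^2\min\{\rho_-,\rho_+\}$, so that
$\hat J\lesssim J_i+E_i+E_{i+1}$. We have $\rho_-\le\rho_+$ on $\{\chi>0\}$ and
$\rho_+\le e\rho_-$ on $\{\chi<1\}$. Hence
\begin{equation}\label{eq:glue1}
 \|\bar g-\hat g_i\|_{\beta_i}+\|\bar g-\hat g_{i+1}\|_{\beta_{i+1}}
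 \lesssim\hat J .
\end{equation}

Next we bound $\nabla\bar g$. By~\eqref{eq:C},
$\log(\rho_+/\rho_-)\le(\beta_{i+1}-\beta_i)(d/\beta_i-V)$, so $\beta_iV\le d$
on $\{\chi>0\}$. It follows from~\eqref{eq:fbar} and $\beta_i\le b$ that
\[
 \|\nabla\chi\|^2\le\delta^2\beta_i^2\|\nabla V\|^2
 \le2\delta^2\beta_iL\,(d+\log(2K))\quad\text{on }\{0<\chi<1\},
\]
and $\nabla\chi=0$ a.e.\ elsewhere. By~\eqref{eq:C} again, the chord of
$\log C_\beta$ over $[\beta_i,\beta_{i+1}]$ exceeds the function by at most
$\kappa d\delta^2/4\le1/4$. Thus $\rho_\beta\le e^{1/4}\max\{\rho_-,\rho_+\}$
for $\beta$ in this interval. Since
\[
 \nabla\bar g=(1-\chi)\nabla\hat g_i+\chi\nabla\hat g_{i+1}
 +(\hat g_{i+1}-\hat g_i)\nabla\chi,
\]
we obtain, for all such $\beta$,
\begin{equation}\label{eq:glue2}
 \|\nabla\bar g\|_\beta\lesssim\sqrt{\beta_iLd}\,(E_i+E_{i+1})
 +\delta\sqrt{\beta_iL(d+\log(2K))}\,\hat J .
\end{equation}

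Apply Lemma~\ref{lm:psi}(iii) to $\bar g$. Then use part~(i),
\eqref{eq:glue1} and Lemma~\ref{lm:smooth} to replace $\bar g$ by $g_i$ and
$g_{i+1}$ at the two ends. Because
$\delta^4\kappa d\,(d+\log(2K))\lesssim\log(2K)$, the bound~\eqref{eq:glue2}
gives
\[
 \Psi_{\beta_{i+1}}(g_{i+1})-\Psi_{\beta_i}(g_i)\lesssim
 \sqrt{\kappa d^2\delta^2+\log(2K)}\ (J_i+E_i+E_{i+1}).
\]
Sum over $i<n$, apply the Cauchy--Schwarz inequality, and use
$\Psi_{\beta_1}(g_1)\le2\|g_1\|_{\beta_1}$. This yields
$\Psi_b(g_n)\lesssim\cQ_\rho(g)^{1/2}$, and Lemma~\ref{lm:psi}(ii) completes
the proof.
\end{proof}

\subsection{Combining the Groups}

\begin{lemma}\label{lm:weak}
In the setting of Theorem~\ref{th:upper}, inequality~\eqref{eq:weak} holds for
every bounded $g\ge0$.
\end{lemma}

\begin{proof}
Let $A=\{g_n\ge1\}$, which we may assume has positive measure. For
$I\subset[K]$, define
\[
 G_I(x)=\sum_{j\in I}w_je^{-f(x-\mu_j)},\qquad
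 F(I)=\frac1{C_b}\int_AG_I^b .
\]
The set function $F$ is subadditive, with $F(\{j\})\le w_j^b$ and
$F([K])=N_b\,\pi_b(A)\le N_b$.

Order the components so that $w_1\ge\dots\ge w_K$. Call an interval $I$
\emph{admissible} if both $F(I)$ and $\max_{j\in I}w_j^b$ are at most
$2\min_{j\in I}w_j^b$. Singletons are admissible. Divide $[K]$ from left to
right into admissible intervals $I_1,I_2,\dots$, closing an interval when the
next index would make it inadmissible. Put $\omega_s=\min_{j\in I_s}w_j$ and
$v_s=\max_{j\in I_s}w_j^b$. If $I_s$ is not the last interval, then either
$F(I_s)+v_{s+1}>2v_{s+1}$ or $v_s>2v_{s+1}$. In both cases
\[
 v_{s+1}\le F(I_s)+(v_s-v_{s+1}).
\]
Let $k$ be the least index with $\sum_{s\le k}F(I_s)\ge F([K])$, which exists
by subadditivity. Summing the last display over $s<k$ and using $N_b\ge1$, we
find
\begin{equation}\label{eq:count}
 \sum_{s\le k}\omega_s^b\le2v_1+F([K])\le3N_b,\qquad\text{and hence}\qquad
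 k\le3N_b\min\{K,K^{ab}\}.
\end{equation}

Let $\rho^s_\beta=(G_{I_s}/\omega_s)^\beta/C_\beta$. This family has the
form~\eqref{eq:rho} with $c_j=w_j/\omega_s\in[1,2^{1/b}]$, and
$\rho_b^s(A)=F(I_s)/\omega_s^b\le2$. Lemma~\ref{lm:block} therefore gives
$F(I_s)\lesssim\omega_s^b\,\cQ_{\rho^s}(g)$. By superadditivity,
\begin{equation}\label{eq:sum}
 N_b\,\pi_b(A)\le\sum_{s\le k}F(I_s)\lesssim\cQ_{\bar\rho}(g),
 \qquad\text{where }\bar\rho=\sum_{s\le k}\omega_s^b\rho^s .
\end{equation}

It remains to compare $\bar\rho_\beta$ with $\pi_\beta$ for $\beta=\theta b$
with $\theta\in(0,1]$. The numbers $1-\theta$, $\beta$ and $\theta-\beta$ are
nonnegative and sum to one. By H\"older's inequality,
\begin{equation}\label{eq:holder}
 \bar\rho_\beta=\frac1{C_\beta}\sum_{s\le k}(\omega_s^b)^{1-\theta}G_{I_s}^\beta
 \le(3N_b)^{1-\theta}\,k^{\theta-\beta}\,N_\beta\,\pi_\beta .
\end{equation}
By~\eqref{eq:N} and~\eqref{eq:count}, the coefficient of $\pi_\beta$ is at most
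$3N_b$ times $K$ raised to the power
\[
 \theta(1-b)\min\{1,ab\}+1-\theta b .
\]
This power is affine in $\theta$, and the larger of its values at $\theta=0$
and $\theta=1$ is $\gamma(a,b)$. Thus
$\cQ_{\bar\rho}(g)\le3N_bK^{\gamma(a,b)}\cQ_\pi(g)$, and the claim follows
from~\eqref{eq:sum}.
\end{proof}

\begin{remark}\label{rmk:gauss}
If $f$ is quadratic, Theorem~\ref{th:upper} holds with $\gamma$ replaced by
$1$, so the phenomenon cannot be seen in Gaussian examples. To check this, use
the notation of Section~\ref{sec:general} with $c_j\propto w_j$. We have
$2\bar f=\xi+\nabla U^\top\bar y$, so~\eqref{eq:div} and integration by parts
give
$2\beta\pi_\beta(\bar f)=d-(1-\beta)\pi_\beta(\xi)\le d=2\beta\phi_\beta(f)$.
The relative entropy of $p_j(x)\pi_\beta(x)$ with respect to
$K^{-1}\phi_\beta(x-\mu_j)$ is nonnegative, and $p_j\le1$. Hence
\[
 0\le\log(K/N_\beta)-\beta\pi_\beta(U)+\beta\phi_\beta(f)
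 =\beta^2\,\partial_\beta\bigl[\beta^{-1}\log(N_\beta/K)\bigr].
\]
It follows that $N_{\theta b}\le K^{1-\theta}N_b^\theta$. With $k\le K$, the
coefficient in~\eqref{eq:holder} is then at most $3N_bK$.
\end{remark}

\subsection{Sampling the Mixture in Nearly Linear Time}

Equal level weights require the constants $Z_{\beta_i}$. The usual procedure
estimates them one at a time by sampling each intermediate
level~\citep[Rem.~4.2]{zhou}, so its guarantee is governed by the most
expensive level. However, $\gamma(a,1)=1$ for all $a$. We exploit this with a
rule in the spirit of Wang and Landau~\citep{wang} that does not try to make
the estimates accurate.

\begin{theorem}\label{th:linear}
There is an algorithm that takes $K,L,m,D$ and $\epsilon\in(0,1)$ as input,
evaluates the function $U$ of~\eqref{eq:target} at most
\[
 K\epsilon^{-2}\cdot\mathrm{poly}\bigl(d,\ \kappa,\ \log(2+LD^2),\ \log K,\
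 \log\epsilon^{-1}\bigr)
\]
times, and returns a point whose law is within $\epsilon$ of $\pi^*$ in total
variation.
\end{theorem}

\begin{proof}
Use the ladder of Remark~\ref{rmk:order}. Let $z_i=Z_{\beta_i}/Z_{\beta_1}$ and
$B=K\kappa^{d/2}$. Initialize $\hat z_1=1$ and
$\hat z_i=(\beta_1/\beta_i)^{d/2}/B$ for $i\ge2$. By~\eqref{eq:N} and the
Gaussian bounds on $C_\beta$, we have $\hat z_i\le z_i\le B^2\hat z_i$.

Given the current estimates, let $P$ be the lazy version of the tempering
kernel that is reversible for the finite measure $\sigma$ with densities
$\sigma_{\beta_i}=(z_i/\hat z_i)\pi_i^*$. These are proportional to
$e^{-\beta_iU}/\hat z_i$ with a common constant, so $P$ can be implemented. A
\emph{run} starts at level $1$ from a draw of $\pi_1^*$ and makes
$t=\lceil c_0KT\Lambda/\epsilon^2\rceil$ steps of $P$, where $c_0$ is a large
universal constant. Let $\mathbf 1_1$ be the indicator of level $1$. By
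reversibility, the endpoint of a run has density $u=P^t\mathbf 1_1$ with
respect to $\sigma$. Since $0\le u\le1$, the probability $s_i$ of ending at
level $i$ satisfies
\begin{equation}\label{eq:onesided}
 s_i\le z_i/\hat z_i .
\end{equation}

The algorithm proceeds in rounds. In each round it estimates all $s_i$ to
within $1/(8T)$ from independent runs. If the estimate for some $i\ge2$ is at
least $1/(4T)$, it doubles that $\hat z_i$ and starts a new round. Otherwise it
freezes the weights and returns the endpoint of the first fresh run that ends
at level $T$.

Suppose that all the estimates have the stated accuracy. A doubling then
requires $s_i\ge1/(8T)$, so~\eqref{eq:onesided} shows that $\hat z_i\le16Tz_i$
at all times. There are thus at most $R=1+T\log_2(16TB^2)$ rounds, and
$\pi_i^*\le16T\sigma_{\beta_i}$ throughout. When the weights are frozen,
$s_i\le1/(2T)$ for all $i\ge2$, so $\pi_1^*(u_1)=s_1\ge1/2$.

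The spectrum of $P$ lies in $[0,1]$, and $\mathbf 1_1$ has unit norm in
$L^2(\sigma)$. Therefore
\[
 \cD_\pi(u)\le16T\,\cD_\sigma(u)
 =128T\,\langle\mathbf 1_1,P^{2t}(I-P)\mathbf 1_1\rangle_\sigma\le64T/t .
\]
Inequality~\eqref{eq:hardy} with $n=T$ now gives
$\|u_T-s_1\|_{L^2(\pi^*)}\le\epsilon/8$, provided $c_0$ is large. In particular
$\pi^*(u_T)\ge3/8$. Given that a run ends at level $T$, its endpoint has law
$u_T\pi^*/\pi^*(u_T)$, which is within $\epsilon/4$ of $\pi^*$. Also
$s_T=\pi^*(u_T)z_T/\hat z_T\ge1/(64T)$.

By Hoeffding's inequality, $O(T^2\log(RT/\epsilon))$ runs per round make all
estimates accurate with probability at least $1-\epsilon/4$. We stop with an
arbitrary output if there are more than $R$ rounds, or if none of
$\lceil64T\log(4/\epsilon)\rceil$ final runs ends at level $T$. The latter adds
at most $\epsilon/4$ to the error. Finally, let $M$ bound the total number of
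runs. By Lemma~\ref{lm:top}, each draw from $\pi_1^*$ can be replaced by
$O(\kappa d\,[d\log(4\kappa)+\log(M/\epsilon)])$ lazy RWM steps from a Gaussian
start, at a total further error of $\epsilon/4$. Each step uses at most one new
evaluation of $U$, which gives the stated count.
\end{proof}

\section{Optimality of the Exponents}\label{sec:lower}

For a potential $f_0$ and a vector $u$, define
\[
 M_u(\beta)=\log_2\frac{\int\bigl(e^{-f_0(x)}+e^{-f_0(x-u)}\bigr)^\beta\dd x}
 {\int e^{-\beta f_0(x)}\dd x}.
\]
This quantity equals $\beta$ if the two translates coincide and $1$ if they are
disjoint. We first show that an arbitrarily small increase in temperature can
separate one pair of translates while merging another.

\begin{lemma}\label{lm:tetra}
Let $0<b'<b\le1$ and $\eta>0$. There are a function $f_0$ satisfying
Assumption~\ref{ass:f} in some dimension, and vectors $u,v$, such that
\[
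 |M_u(b)-b|<\eta,\quad|M_u(b')-1|<\eta,\quad
 |M_v(b)-1|<\eta,\quad|M_v(b')-b'|<\eta .
\]
\end{lemma}

\begin{proof}
Write $x=(y_1,y_2,z)\in\bbR^{2+p}$, and let $\bar z$ be the average of the
coordinates of $z$. For $\zeta>0$, put $h_1(s)=1/b'+\zeta-s$ and
$h_2(s)=s-1/b+\zeta$. Consider the compact polytope
\[
 \Omega=\bigl\{x:\ z\in[0,\infty)^p,\ \ 0\le y_1\le h_1(\bar z),\ \
 0\le y_2\le h_2(\bar z)\bigr\},
\]
whose image in the coordinates $(y_1,y_2,\bar z)$ is a tetrahedron. Let
$u=2\zeta e_1$ and $v=2\zeta e_2$. For the moment, take $f_0=p\bar z$ on
$\Omega$ and $f_0=\infty$ outside. Integrating over $y_1$ and $y_2$ gives
\[
 2^{M_u(\beta)}=\mathsf E\Bigl[2^\beta+(2-2^\beta)
 \min\{1,\,2\zeta/h_1(\bar z)\}\Bigr],
\]
and the same formula holds for $v$ with $h_2$. Here the law of $\bar z$ is the
Gamma distribution with shape $p$ and mean $1/\beta$, reweighted by
$(h_1)_+(h_2)_+$. For $\beta\in\{b,b'\}$ this weight is bounded, continuous and
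positive at $1/\beta$. Hence $\bar z\to1/\beta$ in probability as $p\to\infty$.
Now $h_1(1/b')=h_2(1/b)=\zeta$, while $h_1(1/b)=h_2(1/b')>1/b'-1/b$. The four
inequalities therefore hold once $\zeta$ is small and then $p$ is large.

It remains to make $f_0$ smooth and strongly convex. Write
$\Omega=\bigcap_l\{A_l\le0\}$ with finitely many affine functions $A_l$. The
function $\vartheta(t)=t_+^3/(1+t_+)$ is $C^2$ with $0\le\vartheta''\le2$. So
\[
 f^{(k)}(x)=p\bar z+k\sum_l\vartheta(A_l(x))+\|x\|^2/k,\qquad k\ge1,
\]
is smooth and strongly convex, and $e^{-f^{(k)}}\to e^{-f_0}$ pointwise. Every
$f^{(k)}$ is at least $p\bar z+\sum_l\vartheta(A_l(x))$, which grows
quadratically because $\Omega$ is compact. By dominated convergence, the four
strict inequalities hold for $f^{(k)}$ when $k$ is large. Translating $f^{(k)}$
and subtracting its minimum does not change $M_u$ or $M_v$.
\end{proof}

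Taking products turns this constant-factor effect into a power of $K$ while
keeping the condition number fixed.

\begin{theorem}\label{th:lower}
Fix $a\ge1$, $b\in(0,1]$ and $\epsilon>0$. There are constants $L,m,\eta_0>0$
and a sequence of mixtures~\eqref{eq:target} satisfying
Assumption~\ref{ass:f}, with
\[
 K\to\infty,\qquad\wmin\ge K^{-a},\qquad d=\Theta(\log K),\qquad
 K^3\le D\le2K^3,
\]
such that the following holds. For every ladder, all level weights and all RWM
step sizes, each level $n$ with $|\beta_n-b|\le\eta_0$ has cost
\[
 t_n\ge K^{\gamma(a,b)-\epsilon}.
\]
\end{theorem}

\begin{proof}
Write $\gamma=\gamma(a,b)$ and $\eta=\epsilon/6$. Implied constants in this
proof may depend on $a,b,\epsilon$. We choose $b'<b$ below and take $f_0,u,v$
from Lemma~\ref{lm:tetra}. For a large integer $\ell$, let
\[
 f(x_0,x_1,\dots,x_\ell)=x_0^2/2+\sum_{l=1}^\ell f_0(x_l),\qquad x_0\in\bbR .
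\]
The constants $L,m$ of $f$ do not depend on $\ell$. The mixture has two
clusters, and we write $e^{-U}=G_1+G_2$ accordingly. The first cluster has the
$2^\ell$ centers $\{0\}\times\{0,u\}^\ell$, with equal weights. Put
$\varrho(\beta)=\int G_2^\beta\big/\int G_1^\beta$.

\emph{Case $\gamma>1$.} Replacing $a$ by $\min\{a,1/b\}$ leaves $\gamma$
unchanged and strengthens the constraint on $\wmin$. So assume $ab\le1$, in
which case $\gamma=(1-b)(1+ab)$. Choose $b'$ so close to $b$ that
$1-b'+ab'(1-b)>\gamma-\eta$. Let $k=\lfloor ab\ell\rfloor$ and
$K=2^\ell+2^k$. The second cluster has the centers
$\{K^3\}\times\{0,v\}^k\times\{0\}^{\ell-k}$, each of weight $K^{-a}$. The
weights in the first cluster then lie in $[1/K,2^{-\ell}]$. Both $G_1$ and
$G_2$ are products over the blocks of coordinates, so
\begin{equation}\label{eq:ratio}
 \log_2\varrho(\beta)=\ell\psi(\beta)+O(1)
\end{equation}
uniformly in $\beta$, with
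$\psi(\beta)=\beta-M_u(\beta)+a[bM_v(\beta)-\beta]$.

\emph{Case $\gamma=1$.} Choose $b'<\min\{b,\eta\}$ and $K=2^{\ell+1}$. The
second cluster consists of $2^\ell$ components centered at $(K^3,0,\dots,0)$,
and all weights are $1/K$. Then~\eqref{eq:ratio} holds with
$\psi(\beta)=\beta-M_u(\beta)$.

In both cases Lemma~\ref{lm:tetra} gives
\[
 |\psi(b)|<2\eta,\qquad\psi(b')<-\gamma+3\eta .
\]
By continuity, there is $\eta_0\in(0,b-b')$ such that $|\psi(\beta)|<2\eta$
whenever $|\beta-b|\le\eta_0$.

Let $W_1=\{|x_0|\le K\}$ and $W_2=\{|x_0-K^3|\le K\}$, and let $g$ be the
indicator of the set $\{(i,x):\beta_i>b',\ x\in W_2\}$. We have
\[
 \max\{G_1^\beta,G_2^\beta\}\le e^{-\beta U}\le G_1^\beta+G_2^\beta .
\]
Under the normalized versions of $G_1^\beta$ and $G_2^\beta$, the coordinate
$x_0$ is Gaussian with variance $1/\beta$ and mean $0$ or $K^3$, respectively.
For $\beta\ge b'$ it leaves the corresponding window with probability at most
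$2e^{-b'K^2/2}$. Consequently, if $|\beta_n-b|\le\eta_0$, then
\begin{equation}\label{eq:var}
 \Var_{\pi_n^*}(g_n)\ge\tfrac12\min\{\pi_n^*(W_1),\pi_n^*(W_2)\}
 =\Omega(K^{-2\eta}).
\end{equation}

The Dirichlet form $\cE_{P^*}(g)$ is the stationary probability of leaving the
set in one step. A temperature move can do this only between levels with
$\beta_i\le b'<\beta_{i+1}$. Write $b'=s\beta_i+(1-s)\beta_{i+1}$. Since
$\log Z_\beta$ is convex,
\[
 \min\{\pi_i^*,\pi_{i+1}^*\}\le(\pi_i^*)^s(\pi_{i+1}^*)^{1-s}\le\pi_{b'} .
\]
So these moves contribute at most
$\pi_{b'}(W_2)\le\varrho(b')+2e^{-b'K^2/2}=O(K^{-\gamma+3\eta})$.

By stationarity, spatial moves from the set to a point outside $W_1\cup W_2$
contribute at most $4e^{-b'K^2/2}$. A one-dimensional Gaussian density of any
variance is at most $1/r$ at distance $r$ from its mean. A proposal from $W_2$
therefore lands in $W_1$ with probability at most $2K/(K^3-2K)=O(K^{-2})$. As
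$\gamma<2$, we conclude that $\cE_{P^*}(g)=O(K^{-\gamma+3\eta})$. Together
with~\eqref{eq:var}, this gives $t_n=\Omega(K^{\gamma-5\eta})$, which exceeds
$K^{\gamma-\epsilon}$ for large $\ell$.
\end{proof}

The bottleneck lies in the temperature direction. The proof uses nothing about
the spatial updates except that they are reversible and rarely jump between the
two clusters, so faster local mixing would not remove it.

\begin{corollary}\label{coro:sharp}
Fix $a\ge1$ and $\epsilon>0$. There is a sequence of mixtures with
$K\to\infty$, $\wmin\ge K^{-a}$, $d=\Theta(\log K)$ and fixed $L,m$ on which
the chain of Remark~\ref{rmk:order} satisfies
\[
 K^{\gamma(a)-\epsilon}\le\lambda(P^*)^{-1}\le K^{\gamma(a)+\epsilon}.
\]
The lower bound also holds for the ladder of~\citep{zhou} with $r_i=1/T$.
\end{corollary}

\begin{proof}
Choose $b$ with $\gamma(a,b)=\gamma(a)$, namely $b=\min\{(a-1)/(2a),1/a\}$ if
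$a>1$ and $b=1$ if $a=1$. Apply Theorem~\ref{th:lower} with $\epsilon/2$. For
either ladder, $\beta_1\to0$ and the ratio of consecutive levels tends to one,
so some level is eventually within $\eta_0$ of $b$. Both $T$ and $\Lambda$ are
polylogarithmic in $K$. The claims now follow from~\eqref{eq:tn} and
Theorem~\ref{th:upper}.
\end{proof}

\section{Discussion}\label{sec:disc}

The condition number in Theorem~\ref{th:lower} does not depend on $K$, but it
does depend on $\epsilon$. For fixed $\kappa$ and unrestricted weights, the
worst-case exponent of the relaxation time is $1$ at $\kappa=1$ and tends to
$2$ as $\kappa\to\infty$. We do not know its intermediate values, or whether it
exceeds $1$ for every $\kappa>1$.

Our lower bounds concern simulated tempering. Whether every algorithm needs
superlinearly many queries to sample from $\pi_b$ for small $b$ is open. It
would also be useful to improve the factor $\epsilon^{-2}$ in
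Theorem~\ref{th:linear}. The chain with equal level weights converges
geometrically but has exponent $\gamma(a)$, whereas the doubling rule has
exponent one but only a polynomial rate in the accuracy.

Finally, Theorem~\ref{th:lsi} does not refer to any Markov chain. It may
therefore help in the analysis of parallel tempering and sequential Monte
Carlo, which pass through the same powers of the mixture.

\appendix

\section{Auxiliary Results for RWM}\label{sec:app}

\subsection{Proof of Lemma~\ref{lm:smooth}}

Bounds of this form are obtained in~\citep{ap} by averaging over a smooth part
of the Metropolis kernel. We use a trimmed mean, which needs only an upper
bound on the Hessian. Write $g=g_i$, $W=\beta_iV$ and
$\tau^2=2/(\beta_iLd)$.

For a standard Gaussian vector $Y$, smoothness gives
$W(x+\tau Y)\le W(x)+\tau\nabla W(x)^\top Y+\|Y\|^2/d$. By the symmetry
argument of~\citep{alpw} and Markov's inequality, $W(x+\tau Y)\le W(x)+2$ with
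probability at least $1/4$. Let $k_s(y)=\min\{1,e^{s-W(y)}\}$. The integral
$\int k_s(y)Q_i(x,\dd y)$ is continuous in $s$ and tends to zero as
$s\to-\infty$. It therefore equals $1/4$ at some $s(x)\le W(x)+2$. Define the
probability measure
\begin{equation}\label{eq:R}
 R_x(\dd y)=4k_{s(x)}(y)\,Q_i(x,\dd y)
 \le4e^2\min\{1,e^{W(x)-W(y)}\}\,Q_i(x,\dd y).
\end{equation}
If $s(x)\le s(x')$, then $R_x-R_{x'}\le4\,(Q_i(x,\cdot)-Q_i(x',\cdot))_+$.
Exchanging $x$ and $x'$ if necessary and applying Pinsker's inequality, we get
$\|R_x-R_{x'}\|_{\TV}\le2\|x-x'\|/\tau$ for all $x,x'$.

Let $F_x^{-1}$ be the quantile function of $g$ under $R_x$, and set
\[
 \hat g(x)=2\int_{1/4}^{3/4}F_x^{-1}(t)\,\dd t,\qquad
 \Delta(x)^2=\int[g(y)-g(x)]^2R_x(\dd y).
\]
Since $F_x^{-1}$ is monotone and
$\int_0^1[F_x^{-1}(t)-g(x)]^2\dd t=\Delta(x)^2$, we have
$|F_x^{-1}(t)-g(x)|\le\sqrt8\,\Delta(x)$ for $t\in[1/8,7/8]$. In particular,
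$|\hat g-g|\le\sqrt8\,\Delta$. If
$\varepsilon=\|R_x-R_{x'}\|_{\TV}\le1/8$, then
$F_x^{-1}(t-\varepsilon)\le F_{x'}^{-1}(t)\le F_x^{-1}(t+\varepsilon)$ for
$t\in[1/4,3/4]$. Integrating gives
$|\hat g(x')-\hat g(x)|\le4\sqrt8\,\varepsilon\,\Delta(x)$. Thus $\hat g$ is
bounded and Lipschitz, with $\|\nabla\hat g\|\le8\sqrt8\,\Delta/\tau$ a.e.
Finally, \eqref{eq:R} gives $\rho_{\beta_i}(\Delta^2)\le4e^2E_i^2$, which
proves both bounds. \qed

\subsection{Proof of Lemma~\ref{lm:top}}

Write $\pi_1^*=e^{-W}\phi_{\beta_1}$, where
$\|\nabla W\|\le\beta_1LD\le\sqrt{\beta_1m}$ by~\eqref{eq:ladder}. Given a
bounded Lipschitz function $G$, choose $c$ so that $(G-c)e^{-W/2}$ has mean
zero under $\phi_{\beta_1}$. The Poincar\'e inequality for $\phi_{\beta_1}$
gives, with norms in $L^2(\pi_1^*)$,
\[
 \|G-c\|\le(\beta_1m)^{-1/2}\|\nabla G\|+\tfrac12\|G-c\| .
\]
Hence $\Var_{\pi_1^*}(G)\le4\|\nabla G\|^2/(\beta_1m)$. Taking $G=\hat g_1$
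from Lemma~\ref{lm:smooth} with $\rho=\pi$, we obtain
\[
 \Var_{\pi_1^*}(g_1)\le2\|g_1-\hat g_1\|^2+2\Var_{\pi_1^*}(\hat g_1)
 \lesssim\kappa d\,E_1^2 .
\]
This is the spectral gap bound, because $E_1^2/2$ is the Dirichlet form of RWM.

For the last claim, $U-f$ is $LD$-Lipschitz and
$LD\|x\|\le m\|x\|^2/4+\kappa LD^2$. Therefore
\[
 \beta_1m\|x\|^2/4-1\le\beta_1[U(x)-U(0)]\le\beta_1L\|x\|^2+1 .
\]
The lower bound controls the normalizing constant, and the upper bound then
gives
$\pi_1^*(x)\ge e^{-2}(\beta_1m/(4\pi))^{d/2}e^{-\beta_1L\|x\|^2}$, as required.
\qed

\end{document}
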